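# Training Dynamics of Softmax Self-Attention: Optimal Rates for Arbitrary Linear Targets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyze gradient descent in a multilayer softmax self-attention network trained on linear regression in dimension $d$. Goel, Soltanolkotabi and Bartlett introduced the Hera algorithm for this problem. They proved convergence for a constrained variant, assuming a symmetric positive definite residual target and $n\gtrsim d^6\log^3 n$ samples, with statistical error proportional to $d^4\log n/n$. We prove that Hera itself, suitably initialized and with a vanishing penalty, learns every linear target at every depth from $n\gtrsim d$ samples. The excess risk falls geometrically, at a rate free of condition numbers, to a floor of order $d^2/n$, which is minimax optimal. If the target has no eigenvalue in $(-\infty,0]$, the floor also decreases with depth. On noiseless data, the trained deep network can then beat every single-layer network, however trained, by a factor of order $d$.

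## 1. Introduction

In a deep self-attention network, an update to one layer changes the tokens on which every later softmax acts. Finite-sample guarantees for training all layers at once are therefore rare. The strongest one we know for linear regression is Theorem 1 of Goel, Soltanolkotabi and Bartlett [GSB26]. It gives geometric convergence to a statistical floor, uniformly in depth, but it has three restrictions.

First, the residual target $X_\star=(\Phi-I)\Sigma^{1/2}$ must be symmetric positive definite, where $\Phi$ is the regression matrix and $\Sigma$ is the input covariance. For $d\ge2$ this excludes almost every $\Phi$. Second, the theorem concerns Hera-PSD, which forces positive semidefinite layer increments. The unconstrained algorithm Hera performs better in their experiment but has no guarantee. Third, the sample size and the floor are far larger than those of least squares. This paper removes all three restrictions, for the same network and the same risk.

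### 1.1 Main Contributions

Our main result, Theorem 1, bounds the excess risk of Hera for every $\Phi$, at every depth $L$ and every iteration. The table compares the two theorems at a fixed confidence level. Here $\Omega$ is the noise covariance, $\rho$ bounds the operator norms of $X_\star$ and $\Omega^{1/2}$, and $C$ is an absolute constant. The constant $K_{\rm risk}$ of [GSB26] depends on the dimension and on the scales of the problem.

| | [GSB26] | Theorem 1, case (A) |
|---|---|---|
| Algorithm | Hera-PSD | Hera |
| Residual target | symmetric positive definite | arbitrary |
| Sample size | at least $800\,d^6\log^3(2n)$ | $Cd$ |
| Statistical floor | $K_{\rm risk}\,d^4\log n/n$ | $Cd(\operatorname{Tr}\Omega+\rho^2+\lVert X_\star\rVert_F^2)/n$ |
| Contraction exponent | at most $(\lambda_{\min}(X_\star)/\lVert X_\star\rVert_F)^{5/2}$ | $1$ |

We also show that depth helps. Suppose $\Phi$ has no eigenvalue in $(-\infty,0]$, which holds for every target allowed in [GSB26]. Then all layers can take equal shares of the fit, and the term $d\|X_\star\|_F^2/n$ is divided by $\min\{L,n/d\}$.

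Theorem 2 gives lower bounds for arbitrary training procedures. The noise term is necessary at every depth. The signal term is necessary for one layer, even without noise. Together the two theorems give a statistical separation between deep and single-layer attention.

## 2. Related Work

**Softmax self-attention training dynamics.** The model, the lifted coordinates and Hera are from [GSB26]. We also use their plan of comparing the network with a matrix factorization, their mixed norm on token arrays, and their exact whitening identity. We reprove what we need from that paper. Boursier and Boyer [BB25] and Arda, Cayci and Eryilmaz [ACE26] give finite-sample results for one layer.

**Softmax self-attention as a linear function.** Attention over infinitely many Gaussian tokens is linear in the query [CACP25], and rates for this limit appear in [BB25, B+25]. We instead bound the cubic and higher terms of the empirical cumulant generating function on a complex ball. Cauchy's estimate then controls derivatives through the whole network.

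**Matrix factorization and initialization.** Unbalanced initializations are known to give fast convergence in matrix factorization [TFHV21, WK23]. In deep linear networks, negative eigenvalues obstruct training from the identity [BHL18], and treating the last layer differently removes the obstruction [WWM19]. Our initialization draws on both ideas. It keeps the score matrices near their starting values, as in lazy training [COB19]. Penalizing the distance to initialization is also standard [HLY20].

**Depth as averaging.** Averaging over random rotations makes a matrix nearly scalar, a fact familiar from quantum information [HLSW04]. Peng, Liu, Liu and Gore [PLLG26] attribute inverse-depth scaling in a different attention model to averaging across layers.

## 3. Model

### 3.1 Data model

We observe $n$ independent pairs in $\mathbb R^d\times\mathbb R^d$,
$$x_i\sim\mathcal N(0,\Sigma),\qquad y_i=\Phi x_i+z_i,\qquad z_i\sim\mathcal N(0,\Omega),$$
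with $z_i$ independent of $x_i$, $\Sigma\succ0$ and $\Omega\succeq0$. Put $X_\star=(\Phi-I)\Sigma^{1/2}$ and $\mathcal L^\star=\frac12\operatorname{Tr}\Omega$.

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. The *array* $[a_i]$ is the $d\times n$ matrix with columns $a_i/\sqrt n$. A superscript $\circ$ denotes subtraction of the mean token.

### 3.2 Residual self-attention

The raw weights are $\theta=\{U_\ell,V_\ell\}_{\ell=1}^L$, all of size $d\times d$. Starting from $\xi_i=x_i$, layer $\ell$ applies the map
$$\xi_i\mapsto\xi_i+U_\ell\sum_{j=1}^n\pi_{ij}\xi_j^\circ,\qquad \pi_{ij}=\frac{\exp(\xi_i^{\circ\top}V_\ell\,\xi_j^\circ)}{\sum_{a}\exp(\xi_i^{\circ\top}V_\ell\,\xi_a^\circ)}.$$
Let $\Xi_\ell$ be the token array after $\ell$ layers. The training loss is $\widehat{\mathcal L}=\frac12\|\Xi_L-[y_i]\|_F^2$.

## 4. Reparameterization

### 4.1 Population loss

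As in [GSB26], the population loss evaluates the raw weights with an infinite context drawn from the true distribution. Tilting $\mathcal N(0,S)$ by $e^{b^\top\xi}$ moves its mean to $Sb$. The population token after layer $\ell$ is therefore $F_\ell\Sigma^{-1/2}x$, where $F_0=\Sigma^{1/2}$ and
$$F_\ell=F_{\ell-1}+U_\ell F_{\ell-1}F_{\ell-1}^\top V_\ell^\top F_{\ell-1},\qquad \mathcal L(\theta)-\mathcal L^\star=\tfrac12\|F_L-\Phi\Sigma^{1/2}\|_F^2.\tag{1}$$

### 4.2 Lifted coordinates

Let $\widehat\Sigma_\ell=\Xi_\ell^\circ\Xi_\ell^{\circ\top}$ and $\operatorname{polar}(A)=A(A^\top A)^{-1/2}$. For $\ell<L$, the coordinate maps $T_\ell$ and whitened arrays $H_\ell$ are
$$T_0=\widehat\Sigma_0^{1/2},\qquad T_\ell=\widehat\Sigma_\ell^{1/2}\operatorname{polar}\big(\widehat\Sigma_\ell^{-1/2}\Xi_\ell^\circ H_{\ell-1}^\top\big),\qquad H_\ell=T_\ell^{-1}\Xi_\ell^\circ.\tag{2}$$
Fix a score scale $\gamma>0$. Lifted parameters $\tilde\theta=\{\tilde U_\ell,\tilde V_\ell\}$ determine the raw weights layer by layer:
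$$U_\ell=\frac{\|\tilde V_\ell\|_F}{\gamma}\tilde U_\ell T_{\ell-1}^{-1},\qquad V_\ell=\frac{\gamma}{\|\tilde V_\ell\|_F}T_{\ell-1}^{-\top}\tilde V_\ell T_{\ell-1}^{-1}.\tag{3}$$

## 5. Hera for Arbitrary Targets

Hera [GSB26, Algorithm 1] is simultaneous gradient descent on all lifted matrices, with gradients taken through (2) and (3). The initialization and the regularizer are inputs to it, and we choose them as follows.

Fix positive *shares* $w_1,\dots,w_L$ summing to one, and a scale $\alpha>0$. Draw independent Haar orthogonal matrices $O_\ell$, independently of the data. Set
$$\tilde U_{\ell,0}=0,\qquad\tilde V_{\ell,0}=\alpha\sqrt{w_\ell}\,O_\ell,\qquad \tilde\theta_{t+1}=\tilde\theta_t-\frac{\eta}{\alpha^2}\nabla\widehat{\mathcal L}(\tilde\theta_t)-\eta\lambda(\tilde\theta_t-\tilde\theta_0).\tag{4}$$
This is Hera with step size $\eta/\alpha^2$ and regularizer $\frac12\lambda\alpha^2\|\tilde\theta-\tilde\theta_0\|_F^2$. For $\delta\in(0,1)$ define
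$$q=d+\log(2/\delta),\qquad R=4\sqrt{q+\log n},\qquad\epsilon_n=n^{-1/2}+q/n.$$

**Theorem 1 (Finite-sample convergence in $L$ layers).** *Let $L\ge1$, and let $\rho>0$ satisfy $\rho\ge\max\{\|X_\star\|,\|\Omega\|^{1/2}\}$. Choose $m>0$ and the shares in one of two ways.*

* ***(A) Any target.*** *Take $2m\le\sigma_{\min}(\Sigma^{1/2})$ and $1-w_L\le m/\rho$. Put $\omega=1$. The constants $c,C>0$ below are absolute.*
* ***(B) Equal shares.*** *Suppose $\Phi$ has no eigenvalue in $(-\infty,0]$. Take $m\le\min_{0\le a\le1}\sigma_{\min}(\Sigma^{1/2}+aX_\star)$ and $w_\ell=1/L$. Put $\omega=\min\{1,q/(dL)\}$. The constants depend only on $\rho/m$.*

*Assume*
$$n\ge Cq,\qquad\alpha^2\ge C\rho,\qquad0<\eta\le1,\qquad0<\gamma\le\frac{c}{(1+\rho/m)\sqrt d\,R^2},$$
*and run (4) with $\lambda=\epsilon_n$. With probability at least $1-\delta$, for all $t\ge0$ the iterates are well defined and*
$$\mathcal L(\theta_t)-\mathcal L^\star\le\|X_\star\|_F^2\,e^{-\eta t}+\frac Cn\Big[d\operatorname{Tr}\Omega+q\rho^2+\Big(\omega+\frac qn\Big)q\|X_\star\|_F^2\Big].\tag{5}$$
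*With no regularizer ($\lambda=0$), the same holds for all $t\le1/(\eta\epsilon_n)$.*

The minimum in (B) is positive because $\Sigma^{1/2}+aX_\star=((1-a)I+a\Phi)\Sigma^{1/2}$. If $X_\star\succeq0$, it equals $\sigma_{\min}(\Sigma^{1/2})$.

The floor in (5) is reached after $\lceil2\eta^{-1}\log(n/q)\rceil$ steps. This lies within the horizon for $\lambda=0$, since $1/\epsilon_n\ge\frac12\sqrt{n/q}$.

The gain does not come from smaller attention scores. At fixed $\delta$ and $\rho/m$, we allow $\gamma$ of order $d^{-1/2}(d+\log n)^{-1}$, while [GSB26] needs $\gamma\lesssim(d^2\log n)^{-1}$. Theorem A.1 covers every $\gamma\le c/R^2$.

*Proof overview.* The whitened sample has exactly the first two moments of a standard Gaussian, so only its higher cumulants make attention nonlinear. We bound their effect on the output for complex parameters. Cauchy's estimate then shows that each layer's gradient is close to that of $\frac12\|\sum_\ell\tilde U_\ell\tilde V_\ell^\top-\widehat X\|_F^2$, where $\widehat X$ is the least-squares residual target.

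After rescaling and rotation, all layers obey the same recursion up to these small errors. Each therefore learns approximately the fraction $w_\ell$ of $\widehat X$. This keeps the maps $T_\ell$ invertible without any positivity constraint.

Finally, the raw weights are built from the sample covariance, whereas (1) uses the true one. The mismatch causes an error in every layer, and the rotations $O_\ell$ make these errors partly cancel. Appendix A gives the details.

For the lower bounds, fix $\rho$ and $\Omega$ with $\|\Omega\|\le\rho^2$. Let $\mathcal P$ be the set of pairs $(\Sigma,\Phi)$ with $\frac12I\preceq\Sigma\preceq\frac32I$ and $\|X_\star\|\le\rho$.

**Theorem 2 (Lower bounds).** *There are absolute constants $c,C>0$ such that the following holds for $n\ge Cd$ and every, possibly randomized, procedure that maps the sample to raw weights $\theta$.*

1. *At any depth, some instance in $\mathcal P$ has $\mathcal L(\theta)-\mathcal L^\star\ge c\,d\operatorname{Tr}\Omega/n$ with probability at least $1/2$.*
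2. *If $L=1$, some instance in $\mathcal P$ with $\Phi=(1+\rho/2)I$ has $\mathcal L(\theta)-\mathcal L^\star\ge c\rho^2d^2/n$ with probability at least $1/2$.*

At fixed $\delta$, the floor in case (A) is thus minimax optimal on $\mathcal P$ for $L=1$ and every $\Omega$. It is optimal at every depth when $\operatorname{Tr}\Omega\asymp d\rho^2$.

For the depth separation, take $\rho=1$, $\Phi=\frac32I$ and $\Omega=0$. Every single-layer procedure has worst-case excess risk at least $cd^2/n$. Case (B), with $m=1/\sqrt2$, gives the floor
$$\frac{Cd^2}{n}\Big(\frac1L+\frac1d+\frac dn\Big).$$
This is of order $d/n$ once $L\ge d$ and $n\ge Cd^2$.

## 6. Conclusion

Hera does not need positive semidefinite increments. It suffices to divide the target among the layers so that the partial sums stay invertible, and the initialization controls this division.

Several questions remain open. Our initialization has $\alpha^2\gtrsim\rho$, so it does not cover small initializations. Without a regularizer, our guarantee has a finite horizon. In case (B), our proof gives constants exponential in $\rho/m$. For $L\ge2$ and very small noise, we have not determined the minimax rate.

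## References

* [ACE26] E. Arda, S. Cayci, A. Eryilmaz. Finite-time analysis of gradient descent for shallow transformers. arXiv:2601.16514.
* [B+25] Bohbot et al. Token sample complexity of attention. arXiv:2512.10656.
* [BB25] E. Boursier, C. Boyer. Softmax as linear attention in the large-prompt regime: a measure-based perspective. arXiv:2512.11784.
* [BHL18] P. Bartlett, D. Helmbold, P. Long. Gradient descent with identity initialization efficiently learns positive definite linear transformations by deep residual networks. arXiv:1802.06093.
* [BLM13] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford, 2013.
* [CACP25] V. Castin, P. Ablin, J. A. Carrillo, G. Peyré. A unified perspective on the dynamics of deep transformers. Preprint, 2025.
* [CGZ16] X. Chen, A. Guntuboyina, Y. Zhang. On Bayes risk lower bounds. JMLR, 2016.
* [COB19] L. Chizat, E. Oyallon, F. Bach. On lazy training in differentiable programming. NeurIPS, 2019.
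* [GSB26] G. Goel, M. Soltanolkotabi, P. Bartlett. Training dynamics of softmax self-attention: fast global convergence via preconditioning. arXiv:2603.01514.
* [HLSW04] P. Hayden, D. Leung, P. Shor, A. Winter. Randomizing quantum states: constructions and applications. Comm. Math. Phys., 2004.
* [HLY20] W. Hu, Z. Li, D. Yu. Simple and effective regularization methods for training on noisily labeled data with generalization guarantee. ICLR, 2020.
* [PLLG26] Z. Peng, Y. Liu, Z. Liu, J. Gore. Emergent inverse-depth scaling from nonlinearity in attention. arXiv:2610.11063.
* [TFHV21] S. Tarmoun, G. França, B. Haeffele, R. Vidal. Understanding the dynamics of gradient flow in overparameterized linear models. ICML, 2021.
* [Ver18] R. Vershynin. *High-Dimensional Probability*. Cambridge, 2018.
* [WK23] R. Ward, T. Kolda. Convergence of alternating gradient descent for matrix factorization. arXiv:2305.06927.
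* [WWM19] L. Wu, Q. Wang, C. Ma. Global convergence of gradient descent for deep linear residual networks. arXiv:1911.00645.

---

Appendix A proves Theorem 1 and Appendix B proves Theorem 2. Appendix C contains the sample event and the estimates for the forward pass.

## A. Proof of the multilayer convergence theorem

### A.1 Setting and detailed guarantee

We allow arbitrary shares. Put $s_k=\sum_{\ell\le k}w_\ell$, $s=1-w_L$ and $\omega=\min\{1,(q/d)\sum_\ell w_\ell^2\}$. With $\rho$ as in Theorem 1, assume that for some $m>0$ and $\Lambda\ge1$,
$$\sigma_{\min}(\Sigma^{1/2}+aX_\star)\ge m\quad(0\le a\le s),\qquad s\rho\le\Lambda m.\tag{6}$$
Case (A) satisfies (6) with $\Lambda=1$, and case (B) satisfies it with $\Lambda=\max\{1,\rho/m\}$. In this appendix, $c$ and $C$ depend only on $\Lambda$. Set
$$K=1+\rho/m,\qquad\epsilon_0=\gamma R^2\epsilon_n,\qquad\epsilon=K\sqrt d\,\epsilon_0.$$

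Define
$$\widehat X=[y_i-x_i]H_0^\top,\qquad J=[z_i]H_0^\top,\qquad Q_0=T_0^{-1}\Sigma^{1/2},$$
$$\Delta=Q_0Q_0^\top-I,\qquad\Gamma_k=\sum_{\ell\le k}w_\ell O_\ell\Delta O_\ell^\top.$$
The least-squares slope, fitted with an intercept, is $\widehat\Phi=I+\widehat XT_0^{-1}$. Since $[x_i]H_0^\top=T_0=\Sigma^{1/2}Q_0^{-1}$,
$$\widehat X=X_\star Q_0^{-1}+J,\qquad\widehat\Phi\Sigma^{1/2}=(T_0+\widehat X)Q_0=\Phi\Sigma^{1/2}+JQ_0.\tag{7}$$

**Theorem A.1 (Detailed multilayer statement).** *Assume (6), $n\ge Cq$, $\alpha^2\ge C\rho$, $\gamma R^2\le c$, $0\le\lambda\le c$ and $0<\eta\le1$. On the event of Lemma C.1, for every $t$ with $\epsilon\min\{\eta t,1/\lambda\}\le c$, the iterate $\theta_t$ is well defined and its population map satisfies*
$$\|F_L-\widehat\Phi\Sigma^{1/2}\|_F\le\Big[1.1\,e^{-3\eta t/4}+C\Big(\lambda+\sqrt{\frac{\omega q}n}+\frac qn\Big)\Big]\|\widehat X\|_F+C\rho\Big(\sqrt{\frac qn}+\epsilon\Big).\tag{8}$$

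*Deduction of Theorem 1.* The condition on $\gamma$ gives $\epsilon\le c\epsilon_n$. So the time restriction holds for all $t$ if $\lambda=\epsilon_n$, and for $\eta t\le1/\epsilon_n$ if $\lambda=0$. Combine (7), (8), Lemma C.1(a,b) and $\|X_\star\|_F\le\rho\sqrt d$ to get
$$\|F_L-\Phi\Sigma^{1/2}\|_F\le1.21\,e^{-3\eta t/4}\|X_\star\|_F+C\Big[\sqrt{\frac{d\operatorname{Tr}\Omega}n}+\rho\sqrt{\frac qn}+\Big(\sqrt{\frac{\omega q}n}+\frac qn\Big)\|X_\star\|_F\Big].$$
Now (5) follows from (1) and $(a+b)^2\le\frac43a^2+4b^2$. ∎

The rest of this appendix proves Theorem A.1. We work on the event of Lemma C.1. The assumption $n\ge Cq$ makes $\sqrt{q/n}$ and $\epsilon_0$ as small as we need in terms of $\Lambda$. An inequality written with $\|\cdot\|_\diamond$ holds both in the operator norm and in the Frobenius norm.

### A.2 Uniform comparison of empirical gradients

Change variables by
$$\tilde U_\ell=(\rho/\alpha)\sqrt{w_\ell}\,u_\ell O_\ell,\qquad\tilde V_\ell=\alpha\sqrt{w_\ell}\,v_\ell O_\ell,$$
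so that $u_\ell=0$ and $v_\ell=I$ initially. Put
$$A_\ell=\rho w_\ell u_\ell v_\ell^\top,\qquad S_k=T_0+\sum_{\ell\le k}A_\ell,\qquad\hat x=\widehat X/\rho,\qquad e=\sum_\ell w_\ell u_\ell v_\ell^\top-\hat x.$$
By (7) and Lemma C.1, $\|\hat x\|\le2$. Consider the region
$$\|u_\ell\|\le3,\quad\|v_\ell-I\|\le\tfrac1{10}\quad(\ell\le L),\qquad\sigma_{\min}(S_k)\ge m/2\quad(k<L).\tag{9}$$

**Lemma A.2.** *At every point of (9), the forward pass is defined and smooth. For $k<L$ we have $\|T_k-S_k\|_F\le Cs\rho\epsilon_0$ and $\|T_k^{-1}\|\le4/m$. For every $k\le L$,*
$$\nabla_{u_k}\widehat{\mathcal L}=\rho^2w_k(ev_k+p_k),\qquad\nabla_{v_k}\widehat{\mathcal L}=\rho^2w_k(e^\top u_k+p_k'),\qquad\|p_k\|_F,\|p_k'\|_F\le\zeta:=C\epsilon.$$

*Proof.* **The forward pass.** We use the norm $\|\cdot\|_*$ and the remainder $N$ defined in Section C.2. By (3), a layer with whitened input $H$ adds $A_\ell H+N_\ell(H)$ to the token array, where
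$$N_\ell(H)=\rho w_\ell\,u_\ell O_\ell\,N(H,v_\ell O_\ell).$$
Lemma C.2 gives
$$\|N_\ell(H)\|_*\le C\rho w_\ell\big(\epsilon_0+\|H-H_0\|_*\big).\tag{10}$$
Since $s\rho\le\Lambda m$, Lemma C.3 applies and gives the claims about the forward pass and $T_k$. It also gives $\Xi_L=[x_i]+\sum_\ell A_\ell H_0+\mathcal E$, where
$$\mathcal E=\sum_\ell\big[A_\ell(H_{\ell-1}-H_0)+N_\ell(H_{\ell-1})\big],\qquad\|\mathcal E\|_F\le C\rho\epsilon_0.\tag{11}$$

**The derivative of the remainder.** Fix $k$ and a real direction $(\dot u_k,\dot v_k)$ whose two components have Frobenius norm at most one. Dots denote derivatives in this direction. Then $\|\dot A_k\|_F\le5\rho w_k$. At fixed $H$, apply Lemma C.2 to $(u_k+z\dot u_k,\,v_k+z\dot v_k)$ for complex $|z|\le1/10$. Cauchy's estimate shows that $\dot N_k(H)$ also satisfies (10).

Now replace $(A_k,N_k)$ by its linearization $(A_k+z\dot A_k,\ N_k+z\dot N_k)$, where $z$ is complex and
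$$|z|\le r_k:=\frac{\min\{m,\rho\}}{20\rho w_k}.$$
The matrix $A_k$ and each $S_\ell$ move by at most $\min\{m,\rho\}/4$. The coefficient in (10) for layer $k$ grows by at most $C\min\{m,\rho\}$. Thus Lemma C.3 still applies, and the sum in (11) defines a holomorphic function $\mathcal E(z)$ of norm at most $C\rho\epsilon_0$.

Linearizing one layer does not change first derivatives, so $\mathcal E'(0)=\dot{\mathcal E}$. Cauchy's estimate gives
$$\|\dot{\mathcal E}\|_F\le C\rho\epsilon_0/r_k\le CK\rho w_k\epsilon_0.$$

**The gradient.** We have $(\Xi_L-[y_i])H_0^\top=\rho e+\mathcal EH_0^\top$. The directional derivative of $\widehat{\mathcal L}$ is therefore
$$\langle\rho e,\dot A_k\rangle+\langle\mathcal EH_0^\top,\dot A_k\rangle+\langle\Xi_L-[y_i],\dot{\mathcal E}\rangle.$$
By Lemma C.1(b), (9) and (11), $\|\Xi_L-[y_i]\|_F\le C\rho\sqrt d$. So the last two terms total at most $C\rho^2w_k\epsilon$ in absolute value. ∎

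### A.3 The all-time bound for the factors

Let $\beta=\rho^2/\alpha^4$. By Lemma A.2, a step of (4) from a point of (9) reads
$$u_\ell^+=u_\ell-\eta(ev_\ell+\lambda u_\ell+p_\ell),\qquad v_\ell^+=v_\ell-\eta\big(\beta e^\top u_\ell+\lambda(v_\ell-I)+\beta p_\ell'\big).\tag{12}$$
Fix $t$ as in Theorem A.1. Put $\vartheta=\zeta\min\{\eta t,1/\lambda\}$ and $b=1/(20\Lambda)$. We choose the constants of the theorem so that $\beta,\lambda,\vartheta\le b/600$.

**Lemma A.3.** *The iterates up to time $t$ lie in (9). At time $t$, for all $k$ and $\ell$,*
$$\|u_\ell-u_k\|_F\le1,\qquad\|v_\ell-v_k\|_F\le1,\qquad\|u_\ell\|_F\le2\|\hat x\|_F+1,$$
$$\|e_t\|_F\le\big(\exp(-3\eta t/4)+6\lambda\big)\|\hat x\|_F+18\zeta.$$

*Proof.* Let $a_j=1-(1-\eta)^j\in[0,1]$. We prove by induction on $j\le t$ that
$$\|u_{\ell,j}-a_j\hat x\|\le b,\qquad\|v_{\ell,j}-I\|\le b\qquad\text{for all }\ell.\tag{13}$$
This holds at $j=0$.

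**The region.** Condition (13) implies (9). The bounds on $u_\ell$ and $v_\ell$ are immediate, and $\|u_\ell v_\ell^\top-a_j\hat x\|\le4b$. By (7),
$$T_0+s_ka_j\widehat X=(\Sigma^{1/2}+s_ka_jX_\star)Q_0^{-1}+s_ka_jJ.$$
Hence, for $k<L$, (6) and Lemma C.1 give
$$\sigma_{\min}(S_k)\ge m/1.1-s\|J\|-4s\rho b\ge m/2.$$

Suppose now that (13) holds up to a time $j_0\le t$. Let $\bar u_\diamond$ be the maximum of $\|u_{\ell,j}\|_\diamond$ over all $\ell$ and $j\le j_0$. In operator norm it is at most $3$.

**Contraction of the error.** Write $e^+-e=\sum_\ell w_\ell[(u_\ell^+-u_\ell)v_\ell^{+\top}+u_\ell(v_\ell^+-v_\ell)^\top]$. Substituting (12) gives
$$e^+=e-\eta\sum_\ell w_\ell\Big[ev_\ell v_\ell^{+\top}+\beta u_\ell u_\ell^\top e+\lambda u_\ell(v_\ell^++v_\ell-I)^\top+p_\ell v_\ell^{+\top}+\beta u_\ell p_\ell'^\top\Big].$$
For steps ending by time $j_0$, we have $\|v_\ell v_\ell^{+\top}-I\|\le0.11$ and $\beta\|u_\ell\|^2\le0.01$. Thus $\|e^+\|_\diamond\le(1-3\eta/4)\|e\|_\diamond+2\eta(\lambda\bar u_\diamond+\zeta)$, and
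$$\|e_j\|_\diamond\le(1-3\eta/4)^j\|\hat x\|_\diamond+3(\lambda\bar u_\diamond+\zeta)\qquad(j\le j_0).\tag{14}$$

**Agreement of the layers.** Assume $j_0<t$ and let $j\le j_0+1$. For a sequence $f$, put $\mathcal S_j(f)=\eta\sum_{i<j}(1-\eta\lambda)^{j-1-i}f_i$. Then $\mathcal S_j(1)\le\min\{\eta t,1/\lambda\}$, so (14) gives
$$\mathcal S_j(\|e\|)\le\tfrac83+9+3\vartheta\le12.$$
Unrolling (12) gives
$$u_{\ell,j}=-\mathcal S_j(ev_\ell+p_\ell),\qquad v_{\ell,j}-I=-\beta\,\mathcal S_j(e^\top u_\ell+p_\ell').$$
In particular $\|v_{\ell,j}-I\|\le37\beta\le b$, which is the second half of (13).

Let $D_u$ and $D_v$ be the maxima of $\|u_{\ell,j}-u_{k,j}\|_F$ and $\|v_{\ell,j}-v_{k,j}\|_F$ over all $k,\ell$ and $j\le j_0+1$. The matrix $e$ is common to all layers, so subtracting the unrolled equations yields
$$D_u\le12D_v+2\vartheta,\qquad D_v\le\beta(12D_u+2\vartheta).$$
Therefore $D_u\le3\vartheta$ and $D_v\le\vartheta$.

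**The value factors.** We have
$$ev_\ell-(u_\ell-\hat x)=e(v_\ell-I)+\sum_kw_k(u_k-u_\ell)+\sum_kw_ku_k(v_k-I)^\top.$$
Up to time $j_0$, $\|e\|_\diamond\le2\bar u_\diamond+\|\hat x\|_\diamond$. The right side thus has norm at most $111\beta(\bar u_\diamond+\|\hat x\|_\diamond)+3\vartheta$.

Compare (12) with $a_{j+1}=(1-\eta)a_j+\eta$, and use $\zeta\sum_{i<j}\eta(1-\eta)^i\le\zeta\min\{1,\eta t\}\le\vartheta$. For $j\le j_0+1$ this gives
$$\|u_{\ell,j}-a_j\hat x\|_\diamond\le111\beta(\bar u_\diamond+\|\hat x\|_\diamond)+\lambda\bar u_\diamond+4\vartheta.$$
In operator norm the bound is at most $555\beta+3\lambda+4\vartheta\le b$, which closes the induction.

In Frobenius norm, taking the maximum over all times up to $t$ gives $\bar u_F\le2\|\hat x\|_F+5\vartheta$. Insert this in (14) with $j_0=t$ and use $\lambda\vartheta\le\zeta$. ∎

### A.4 Population risk at the empirical raw weights

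*Proof of Theorem A.1.* All quantities are taken at time $t$. For $k<L$ put $Q_k=T_k^{-1}F_k$, which agrees with the earlier definition of $Q_0$. Substituting (3) in (1) gives
$$F_\ell-F_{\ell-1}=\rho w_\ell\,u_\ell O_\ell\,Q_{\ell-1}Q_{\ell-1}^\top\,O_\ell^\top v_\ell^\top\,Q_{\ell-1}.$$
Define $B_k=\rho\sum_{\ell\le k}w_\ell u_\ell O_\ell\Delta O_\ell^\top v_\ell^\top$. If every $Q_{\ell-1}$ were replaced by $Q_0$, summing the increments would give $(S_k+B_k)Q_0$ in place of $F_k$. Hence, provided $\|Q_{\ell-1}-Q_0\|\le1$ for all $\ell\le k$,
$$\|F_k-S_kQ_0\|_\diamond\le1.1\|B_k\|_\diamond+C\rho\sum_{\ell\le k}w_\ell\|Q_{\ell-1}-Q_0\|_\diamond.\tag{15}$$

**Propagation of the mismatch.** For $k<L$,
$$Q_k-Q_0=T_k^{-1}\big[F_k-S_kQ_0+(S_k-T_k)Q_0\big].$$
Combine this with (15), Lemma A.2 and $s\rho/m\le\Lambda$. The discrete Gronwall inequality gives
$$\|Q_k-Q_0\|_\diamond\le\frac Cm\Big(\max_{j<L}\|B_j\|_\diamond+s\rho\epsilon_0\Big).\tag{16}$$
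For $j<L$ we have $\|B_j\|\le4s\rho\|\Delta\|$. So in operator norm the right side of (16) is at most $C(\sqrt{q/n}+\epsilon_0)\le1$. By induction on $k$, the proviso in (15) always holds.

**Averaging across layers.** Replace each $(u_\ell,v_\ell)$ in $B_k$ by $(u_L,v_L)$. By Lemma A.3,
$$\|B_k-\rho u_L\Gamma_kv_L^\top\|_F\le C\rho s_k\|\Delta\|.$$
Since $\rho\|u_L\|_F\le2\|\widehat X\|_F+\rho$ and $\|\Gamma_k\|\le s_k\|\Delta\|$,
$$\|B_k\|_F\le C\|\widehat X\|_F\|\Gamma_k\|+C\rho s_k\sqrt{q/n}.$$

Lemma C.1(d) gives $\|\Gamma_k\|\le C\kappa$, where $\kappa=\sqrt{\omega q/n}+\sqrt{q/(nd)}+q/n$. For $k<L$ we also have $\|\Gamma_k\|\le Cs\kappa$. This is immediate if $s\ge1/2$. If $s<1/2$, then $\omega\ge w_L^2\ge1/4$, and it follows from $\|\Gamma_k\|\le s\|\Delta\|$.

Insert these bounds in (16), and then in (15) with $k=L$. Using $s\rho/m\le\Lambda$ again,
$$\|F_L-S_LQ_0\|_F\le C\big(\kappa\|\widehat X\|_F+\rho\sqrt{q/n}+\rho\epsilon_0\big).$$
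Since $\|\widehat X\|_F\le2\rho\sqrt d$, the middle term of $\kappa$ contributes at most $C\rho\sqrt{q/n}$. Finally, (7) gives $S_LQ_0-\widehat\Phi\Sigma^{1/2}=\rho\,e_tQ_0$. The bound on $e_t$ in Lemma A.3 now proves (8). ∎

## B. Proof of the lower bounds

Let $\xi$ be a Gaussian vector whose covariance has eigenvalues $\mu_i$. For every fixed $y$ and $\tau>0$, a Gaussian integral gives $\mathbb E\exp(-\tau|\xi-y|^2)\le\prod_i(1+2\tau\mu_i)^{-1/2}$. Hence
$$\mathbb P(|\xi-y|\le r)\le e^{\tau r^2}\prod_i(1+2\tau\mu_i)^{-1/2}.\tag{17}$$

### B.1 The noise term

This part is the usual Bayesian argument. Assume $\Omega\ne0$, since otherwise there is nothing to prove. Take $\Sigma=I$ and $X_\star=\Omega^{1/2}G/\sqrt n$, where $G$ has independent standard Gaussian entries. Write $z_i=\Omega^{1/2}z_i'$ with $z_i'$ standard Gaussian. Reveal $x_i$ and $Gx_i/\sqrt n+z_i'$, which determine the sample.

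Given these, the rows of $G$ are independent Gaussians with covariance $(I+\widehat S)^{-1}$, where $\widehat S=n^{-1}\sum_ix_ix_i^\top$. If $\widehat S\preceq3I$, the conditional covariance of $X_\star$ has trace $v\ge d\operatorname{Tr}\Omega/(4n)$.

Since $\Sigma$ is fixed, $F_L$ is a function of the returned weights. Apply (17) with $r^2=v/100$ and $\tau=1/(2r^2)$, using $\prod_i(1+2\tau\mu_i)\ge2\tau v$. The conditional probability that $\|F_L-I-X_\star\|_F^2\le v/100$ is at most $\sqrt e/10<0.17$.

For $n\ge Cd$, each of the events $\widehat S\preceq3I$ and $\|G\|\le\sqrt n$ has probability at least $0.95$. The second places the instance in $\mathcal P$. So with probability above $1/2$, the instance is in $\mathcal P$ and the excess risk is at least $d\operatorname{Tr}\Omega/(800n)$. Averaging over the prior proves part 1. ∎

### B.2 The signal term for one layer

Let $a=\rho/2$ and $\Phi=(1+a)I$. For $\Sigma\succeq I/2$, (1) gives
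$$\mathcal L(\theta)-\mathcal L^\star\ge\tfrac14\|U\Sigma V^\top-aI\|_F^2.$$
Let $G$ be standard Gaussian on the space of symmetric matrices with the Frobenius inner product. Our prior is $\Sigma=I+G/\sqrt n$, conditioned on $\|G\|\le\sqrt n/2$. This event has probability at least $1/2$ for $n\ge Cd$, and it places the instance in $\mathcal P$.

For a small constant $\chi\le1/4$, say that $(U,V)$ *fits* $\Sigma$ if $\|U\Sigma V^\top-aI\|_F\le\chi ad/\sqrt n$.

**Fixed weights fit few covariances.** Suppose $(U,V)$ fits some $\Sigma_0$ in the support of the prior. Then $\|U\Sigma_0V^\top-aI\|_F^2\le a^2d/16$. By Mirsky's inequality $\sum_i(\sigma_i(A)-\sigma_i(B))^2\le\|A-B\|_F^2$, at most $d/4$ singular values of $U\Sigma_0V^\top$ lie below $a/2$.

Let $k=\lceil d/4\rceil$, so that $2k-1\le\lceil3d/4\rceil$. The inequality $\sigma_{2k-1}(AB)\le\sigma_k(A)\sigma_k(B)$ gives $\sigma_k(U)\sigma_k(V)\ge a/3$. Let $P$ and $P'$ project onto the top $k$ right singular vectors of $U$ and $V$. Then
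$$\|UBV^\top\|_F\ge(a/3)\|PBP'\|_F\qquad\text{for all }B.$$
Every fitted $\Sigma$ therefore satisfies $\|P(\Sigma-\Sigma_0)P'\|_F\le6\chi d/\sqrt n$.

Before conditioning, $PGP'$ is Gaussian with covariance eigenvalues $\mu_i\in[0,1]$. Their sum is $\frac12(k^2+\operatorname{Tr}PP')\ge d^2/32$. Apply (17) with $r=6\chi d$ and $\tau=1/(2\chi^2)$, using $1+2\tau\mu_i\ge(1+2\tau)^{\mu_i}$. The prior probability that $(U,V)$ fits $\Sigma$ is at most
$$2e^{18d^2}\chi^{d^2/32}\le e^{-4d^2},$$
once $\chi$ is a small enough absolute constant.

**The sample carries little information.** Given the covariates, the labels carry no information about $\Sigma$. Since $x-\log(1+x)\le x^2$ for $|x|\le1/2$, the mutual information between $\Sigma$ and the sample satisfies
$$\mathcal I\le n\,\mathbb E\,\mathrm{KL}\big(\mathcal N(0,\Sigma)\,\|\,\mathcal N(0,I)\big)\le\tfrac n2\,\mathbb E\|\Sigma-I\|_F^2\le\tfrac12d(d+1)\le d^2.$$

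We use the generalized Fano inequality [CGZ16]: if each fixed decision succeeds with prior probability at most $p$, then any procedure succeeds with probability at most $(\mathcal I+\log2)/\log(1/p)$. Here this ratio is below $1/2$. So for some $\Sigma$ in the support, the excess risk exceeds $\chi^2\rho^2d^2/(16n)$ with probability at least $1/2$. ∎

## C. Supporting lemmas

Constants in this appendix are absolute unless stated otherwise. For complex matrices, $\top$ denotes the transpose without conjugation, and norms are the usual Hermitian ones. For an array $H=[h_j]$ and $b\in\mathbb C^d$, the softmax mean is
$$\nu_H(b)=\frac{\sum_jh_j\exp(b^\top h_j)}{\sum_j\exp(b^\top h_j)}.$$

### C.1 One event on the sample and the initialization

**Lemma C.1 (Shared event).** *If $n\ge Cq$, then with probability at least $1-\delta$ all of the following hold.*

* *(a) $\|\Delta\|\le C\sqrt{q/n}$, $\ \|Q_0\|,\|Q_0^{-1}\|\le1.1$, and every token of $H_0$ has norm at most $R$.*
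* *(b) $\|J\|\le C\rho\sqrt{q/n}$, $\ \|J\|_F\le\sqrt{d\operatorname{Tr}\Omega/n}+C\rho\sqrt{q/n}$, and $\|[y_i-x_i]\|_F\le4\rho\sqrt d$.*
* *(c) $|\nu_{H_0}(b)-b|\le CR\epsilon_n|b|^2$ for all $b\in\mathbb C^d$ with $|b|\le c/R$.*
* *(d) $\max_{k\le L}\|\Gamma_k\|\le C\big(\sqrt{\omega q/n}+\sqrt{q/(nd)}+q/n\big)$.*

*Proof.* We use three standard facts [Ver18].

1. The singular values of an $N\times d$ standard Gaussian matrix lie within $C(\sqrt d+x)$ of $\sqrt N$, except with probability $2e^{-x^2}$.
2. A centered $1$-Lipschitz function of a standard Gaussian vector is sub-Gaussian with parameter $C$.
3. The same holds on the unit sphere of $\mathbb R^d$, with parameter $C/\sqrt d$.

Constants are chosen so that the failure probabilities below sum to at most $\delta$.

**Parts (a) and (b).** Let $g_i=\Sigma^{-1/2}x_i$, with mean $\bar g$, second moment $\widehat S$, and covariance $\widehat C=\widehat S-\bar g\bar g^\top$. Except with probability $\delta/16$,
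$$\max_i|g_i|\le\sqrt d+\sqrt{2\log(16n/\delta)}\le3R/4.$$
Facts 1 and 2 give
$$|\bar g|+\|\widehat S-I\|\le C\sqrt{q/n},\qquad|\operatorname{Tr}\widehat S/d-1|\le C\sqrt{q/(nd)}.\tag{18}$$
Part (a) follows, because $Q_0^\top Q_0=\widehat C^{-1}$ and the tokens of $H_0$ are $h_i=Q_0(g_i-\bar g)$.

Given the covariates, $J$ has the law of $\Omega^{1/2}G/\sqrt n$ with $G$ a $d\times d$ standard Gaussian matrix. Facts 1 and 2 give the two bounds on $J$. Also $[y_i-x_i]=X_\star[g_i]+[z_i]$, where $\|[g_i]\|\le2$ and $\|[z_i]\|\le2\rho$ by fact 1. This proves (b).

**Moment tensors.** For $k\ge1$, let $P_k(b)=n^{-1}\sum_i(b^\top g_i)^k-\mathbb E(b^\top g)^k$, where $g\sim\mathcal N(0,I)$. We claim that, simultaneously for all $k\ge3$ and $b\in\mathbb C^d$,
$$|P_k(b)|\le C^kk!\,R^{k-2}\epsilon_n|b|^k.\tag{19}$$

Fix a real unit vector $y$ and put $Y=(y^\top g)^k\mathbf 1\{|g|\le R\}$. For integers $p\ge2$,
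$$\mathbb E|Y|^p\le R^{kp-2p-2}(2p+1)!!\le\tfrac{p!}2\cdot18R^{2(k-3)}\cdot(3R^{k-2})^{p-2}.$$
We apply Bernstein's inequality [BLM13, Theorem 2.10]: if $\mathbb E|Y|^p\le\frac{p!}2\sigma^2M^{p-2}$ for all $p\ge2$, then the mean of $n$ independent copies is within $\sigma\sqrt{2x/n}+Mx/n$ of $\mathbb EY$, except with probability $2e^{-x}$. With $x=Ckq$ and $\sqrt q\le R$, this deviation is at most $CkR^{k-2}\epsilon_n$.

Truncation changes no sample point on our event. Since $\mathbb P(|g|>R)\le1/n$, it changes the expectation by at most $\sqrt{(2k-1)!!/n}$, by Cauchy–Schwarz.

Take a union bound over $k\ge3$ and over a net of the real unit sphere of radius $e^{-k}/(2k)$. Such a net has at most $e^{Ckd}$ points. By polarization, the symmetric multilinear form of $P_k$ has norm at most $e^k\sup_{|y|=1}|P_k(y)|$. So this supremum is at most twice the maximum over the net. Splitting a complex $b$ into real and imaginary parts costs a further factor of at most $(2e)^k$. This proves (19).

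**Part (c).** The empirical moment generating function is
$$M(b)=n^{-1}\sum_ie^{b^\top g_i}=e^{b^\top b/2}+\varphi(b)+\psi(b),\qquad\varphi=P_1+\tfrac12P_2,\quad\psi=\sum_{k\ge3}\frac{P_k}{k!}.$$
By (19), $|\psi(b)|\le CR\epsilon_n|b|^3$ for $|b|\le c/R$.

By (18), the function $f(b)=\log(1+e^{-b^\top b/2}\varphi(b))$ is holomorphic on the unit ball, where it is bounded by $C\sqrt{q/n}\le CR\epsilon_n$. For $|b|\le1/2$ it therefore differs from its quadratic Taylor polynomial by at most $CR\epsilon_n|b|^3$. Moreover, for $|b|\le c/R$,
$$|\log M(b)-b^\top b/2-f(b)|\le C|\psi(b)|.$$

Thus $\log M(b)$ is within $CR\epsilon_n|b|^3$ of a quadratic polynomial. That polynomial must be its Taylor polynomial $b^\top\bar g+b^\top\widehat Cb/2$. Since $Q_0\widehat CQ_0^\top=I$, after decreasing $c$ we get
$$\Big|\log\Big(n^{-1}\sum_ie^{b^\top h_i}\Big)-b^\top b/2\Big|\le CR\epsilon_n|b|^3\qquad(|b|\le2c/R).$$
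The function inside the absolute value has gradient $\nu_{H_0}(b)-b$. Cauchy's estimate on the ball of radius $|b|$ around $b$ gives (c).

**Part (d).** The matrix $\Delta$ has the same eigenvalues as $\widehat C^{-1}-I$, which is within $Cq/n$ of $I-\widehat S$ in operator norm. By (18),
$$|\operatorname{Tr}\Delta|/d\le C\big(\sqrt{q/(nd)}+q/n\big).$$
Put $\Delta'=\Delta-(\operatorname{Tr}\Delta/d)I$ and condition on the sample. For a unit vector $y$, the variables $y^\top O_\ell\Delta'O_\ell^\top y$ are independent and centered. By fact 3, they are sub-Gaussian with parameter $C\|\Delta\|/\sqrt d$.

Apply Doob's maximal inequality to the exponentials of their weighted partial sums. A union bound over a $1/4$-net of at most $9^d$ points then gives
$$\max_k\Big\|\sum_{\ell\le k}w_\ell O_\ell\Delta'O_\ell^\top\Big\|\le C\|\Delta\|\Big(\frac qd\sum_\ell w_\ell^2\Big)^{1/2}.$$
The left side is also at most $2\|\Delta\|$. It is therefore at most $C\sqrt{\omega q/n}$, which proves (d). ∎

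### C.2 The normalized attention operator

From here on we work on the event of Lemma C.1. For $D=[d_i]$, set
$$\|D\|_*=\max\{\|D\|_F,\ \max_i|d_i|/R\}.$$
Let $\mathcal H$ be the set of complex centered arrays with $\|H-H_0\|_*<1$. Every $H=[h_i]\in\mathcal H$ has $|h_i|\le2R$ and $\|H\|\le2$. For every $d\times d$ matrix $A$,
$$\|AD\|_*\le\|A\|\,\|D\|_*,\qquad\|AH\|_*\le2\|A\|_F,\qquad\|D^\circ\|_*\le2\|D\|_*.\tag{20}$$

Let $V$ be a complex matrix with $\|V-O\|<1/4$ for some real orthogonal $O$. Then $|\operatorname{Tr}V^\top V-d|\le9d/16$. So $\tau=\gamma(\operatorname{Tr}V^\top V)^{-1/2}$ is holomorphic in $V$, and $|\tau|\le2\gamma/\sqrt d$. Define
$$N(H,V)=\big[\tau^{-1}\nu_H(\tau V^\top h_i)-HH^\top V^\top h_i\big].$$

**Lemma C.2 (Stability of the remainder).** *If $\gamma R^2\le c$, then $N$ is holomorphic for $H\in\mathcal H$ and $V$ as above, and*
$$\|N(H,V)\|_*\le C\big(\epsilon_0+\|H-H_0\|_*\big).$$

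*Proof.* Let $|b|\le c/R$. The numbers $b^\top h_j$ have mean zero, modulus at most $2c$, and mean squared modulus at most $4|b|^2$. Taylor's formula gives
$$n^{-1}\sum_je^{b^\top h_j}=1+O(|b|^2),\qquad n^{-1}\sum_jh_je^{b^\top h_j}=HH^\top b+O(R|b|^2).$$
So the denominator of $\nu_H$ does not vanish, and $|\nu_H(b)-HH^\top b|\le CR|b|^2$.

The vector $b=\tau V^\top h_i$ lies in this range. Token $i$ of $N(H,V)$ thus has norm at most
$$CR|\tau||h_i|^2\le C\gamma R^2|h_i|/\sqrt d.$$
Consequently $\|N(H,V)\|_*\le C\gamma R^2\le1$ on $\mathcal H$.

At $H=H_0$, Lemma C.1(c) improves this calculation by the factor $\epsilon_n$, so $\|N(H_0,V)\|_*\le C\epsilon_0$. The Schwarz lemma on the complex line through $H_0$ and $H$ gives
$$\|N(H,V)-N(H_0,V)\|_*\le2\|H-H_0\|_*.\qquad∎$$

### C.3 Propagation through empirical layers

Take complex matrices $A_\ell$ and holomorphic array-valued maps $N_\ell$ on $\mathcal H$. Starting from $(T_0,H_0)$, define the following recursion for $1\le\ell<L$, where $H=H_{\ell-1}$:
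$$\begin{gathered}E=N_\ell(H)^\circ,\qquad M=T_{\ell-1}+A_\ell+EH^\top,\qquad W=M^{-1}(E-EH^\top H),\\ T_\ell=M(I+WW^\top)^{1/2},\qquad H_\ell=(I+WW^\top)^{-1/2}(H+W).\end{gathered}\tag{21}$$
The square roots are given by the binomial series. For real inputs, (21) is the whitening identity of [GSB26].

**Lemma C.3.** *Let $S_\ell=T_0+\sum_{j\le\ell}A_j$. Suppose that, for $1\le\ell<L$ and $H\in\mathcal H$,*
$$\sigma_{\min}(S_\ell)\ge m/4,\qquad\|N_\ell(H)\|_*\le a_\ell\big(\epsilon_0+\|H-H_0\|_*\big),\qquad\sum_{j<L}a_j\le Bm.$$
*There are $c_B,C_B>0$, depending only on $B$, such that if $\epsilon_0\le c_B$, then (21) is well defined and*
$$\|H_\ell-H_0\|_*\le C_B\epsilon_0,\qquad\|T_\ell-S_\ell\|_F\le C_B\epsilon_0\sum_{j\le\ell}a_j\qquad(\ell<L).$$
*The outputs are holomorphic in any parameter on which $(A_\ell,N_\ell)$ depend holomorphically. For a real network whose layer $\ell$ adds $A_\ell H_{\ell-1}+N_\ell(H_{\ell-1})$ to the tokens, the operations in (2) are well defined and agree with (21).*

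*Proof.* Put $d_\ell=\|H_\ell-H_0\|_*$ and $r_\ell=a_\ell(\epsilon_0+d_{\ell-1})$. We show by induction that, for an absolute constant $C_0$,
$$d_\ell\le d_{\ell-1}+C_0r_\ell/m,\qquad\|T_\ell-S_\ell\|_F\le C_0\sum_{j\le\ell}r_j.\tag{22}$$
If (22) holds before step $\ell$, then
$$\epsilon_0+d_{\ell-1}\le e^{C_0B}\epsilon_0<1,\qquad\sum_{j\le\ell}r_j\le Be^{C_0B}\epsilon_0\,m.$$
By the choice of $c_B$, the last sum is as small a multiple of $m$ as we need.

By (20), $\|EH^\top\|_F\le4r_\ell$ and $\|E-EH^\top H\|_*\le10r_\ell$. Therefore $\|M-S_\ell\|\le m/8$, so $\|M^{-1}\|\le8/m$ and
$$\|W\|_*\le80r_\ell/m\le1/2.$$
The binomial series gives $\|(I+WW^\top)^{\pm1/2}-I\|_F\le\|W\|_F^2$. With (20), this yields $\|H_\ell-H\|_*\le3\|W\|_*$. Also
$$T_\ell-M=(E-EH^\top H)\,W^\top\big(I+(I+WW^\top)^{1/2}\big)^{-1},$$
which has Frobenius norm at most $10r_\ell$. This proves (22) with $C_0=240$, and the stated bounds follow. Every operation in (21) is holomorphic on the range just described.

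For a real network, suppose inductively that $HH^\top=I$ and $\Xi_{\ell-1}^\circ=T_{\ell-1}H$. Then
$$\Xi_\ell^\circ=(T_{\ell-1}+A_\ell)H+E=M(H+W),\qquad WH^\top=0.$$
With $T_\ell$ from (21), this gives $\widehat\Sigma_\ell=T_\ell T_\ell^\top\succ0$ and
$$\widehat\Sigma_\ell^{-1/2}\Xi_\ell^\circ H^\top=\big(\widehat\Sigma_\ell^{-1/2}T_\ell\big)(I+WW^\top)^{-1/2}.$$
The first factor is orthogonal and the second is positive definite. The polar factor is therefore $\widehat\Sigma_\ell^{-1/2}T_\ell$, so (2) returns the same $T_\ell$ and $H_\ell$ as (21). In particular $H_\ell H_\ell^\top=I$, which continues the induction. ∎
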